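# POINTWISE CONSISTENCY OF THE HERMITE SERIES ESTIMATE FOR ALL DENSITIES, WITH A SELECTED NUMBER OF TERMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** No deterministic choice of the number of terms makes the Hermite series estimate consistent almost everywhere for all densities. We let this number be selected from a window $A_n\le N\le B_n$, where $n$ is the sample size. If it is drawn uniformly, the estimate is mean square consistent at almost all points, for every density, if and only if $B_n\to\infty$, $B_n/n^2\to0$ and the windows satisfy a covering condition. That condition holds, e.g., when $A_n\le0.99B_n$. The same three conditions suffice for two nonrandomized selection rules. If the first two hold and the third fails, one density defeats every rule. Complete and almost sure convergence for particular rules, and a rate for smooth densities, are also obtained.

**Key words:** density estimate, Hermite series, universal consistency, data-dependent truncation, strong summability.

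## 1. Introduction

We study the pointwise behavior of the Hermite series estimate when nothing is assumed about the density. The estimate goes back to Schwartz (1967) and was examined further by Bleuez and Bosq (1976) and Walter (1977). Greblicki and Pawlak (1985) proved that it is mean square consistent almost everywhere if the density belongs to $L_p$, $p>1$, and the truncation point satisfies $N(n)\to\infty$ and $N^{1/2}(n)/n\to0$. They also noted that Kolmogorov's divergent Fourier series excludes $p=1$.

Their argument carries over to any class in which Fourier series converge almost everywhere. It thus covers the class $L\log L\log\log\log L$ of Antonov (1996) and, according to the preprint of OpenAI (2026), the class $L\log L$. Lacunary truncation points allow larger classes, see Lie (2017). This route cannot reach all densities, since along every sequence of indices some Fourier series diverges, see Gosselin (1958) and Konyagin (2005).

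In this paper the assumption on the density is removed. The coefficients are not damped, as they would be in a Fejér mean, so the estimate remains an ordinary partial sum. Only its truncation point is allowed to vary in a window, and we find exactly which windows make consistency for all densities possible. Under the usual growth conditions, if the covering condition (3) below holds, simple selection rules are mean square consistent almost everywhere for every density. If it fails, no rule is, even one which depends on the sample, on the point and on the unknown density. We also show that, for the customary deterministic choice $N(n)=\lfloor cn^a\rfloor$, $0<a<2$, the mean square error tends to zero in the Cesàro sense, almost everywhere and for every density.

For windows with $A_n\le\theta B_n$, $\theta<1$, our lemma on the bias amounts to the strong summability theorem of Marcinkiewicz (1939); for a real-variable approach to strong means see Wilson (2013). For one-point windows our counterexample amounts to Gosselin's theorem. The exact boundary between these two cases appears to be new, also for Fourier integrals. The closest results concern the Walsh system. Goginava (2026) gave a criterion for de la Vallée Poussin means with a nondecreasing window sequence. Weisz, Xie and Yang (2026) characterized the subsequences of Walsh sums that converge almost everywhere on $L_1$ by a count made at every scale, and condition (3) is of the same kind. Like them, we use the multifrequency Calderón–Zygmund idea of Nazarov, Oberlin and Thiele (2010) for sufficiency and a Riesz product for necessity.

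## 2. The estimate

Let $X_1,X_2,\dots$ be independent copies of a random variable $X$ with density $f$, and let
$$h_k(x)=(-1)^k(2^kk!\sqrt\pi)^{-1/2}e^{x^2/2}\frac{d^k}{dx^k}e^{-x^2}$$
be the orthonormal Hermite functions. Put $a_k=Eh_k(X)$, $\hat a_k=n^{-1}\sum_{i=1}^nh_k(X_i)$ and $d_N(x,y)=\sum_{k=0}^Nh_k(x)h_k(y)$. The estimate truncated at $N$ and its mean are
$$\hat f_N(x)=\sum_{k=0}^N\hat a_kh_k(x)=\frac1n\sum_{i=1}^nd_N(x,X_i),\qquad f_N(x)=\sum_{k=0}^Na_kh_k(x).$$

Let $0\le A_n\le B_n$ be nonrandom integers. The *window* $W_n=\{A_n,\dots,B_n\}$ has $w_n=B_n-A_n+1$ elements. A *rule* is a sequence of random variables $\nu=\nu_n\in W_n$, which may depend on the sample and on $x$. We estimate $f(x)$ by $\hat f_\nu(x)$. For $A_n=B_n$ this is the estimate of Greblicki and Pawlak (1985).

The index $N$ corresponds to the frequency $\lambda_N=(2N)^{1/2}$, and $W_n$ to the interval $I_n=[\lambda_{A_n},\lambda_{B_n+1}]$. Let $E_s$ be the union of all those $I_n$ whose length $|I_n|$ is at most $s$. Our conditions are
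$$B_n\to\infty,\tag{1}$$
$$B_n^{1/2}/n\to0,\tag{2}$$
and, for some integer $K$,
$$E_s\text{ can be covered by }K\text{ intervals of length }s,\quad\text{all }s\ge1.\tag{3}$$
For complete convergence, (2) is strengthened to
$$\sum_{n=1}^\infty\exp\left(-\alpha n/(B_n+1)^{1/2}\right)<\infty,\quad\text{all }\alpha>0.\tag{4}$$

Condition (3) holds if $A_n\le\theta B_n$ with a fixed $\theta<1$, because then $E_s\subset[0,s/(1-\sqrt\theta)]$. Together with (1) it forces $|I_n|\to\infty$, because each $E_s$ is bounded. One-point windows are therefore excluded.

Windows which change rarely may nevertheless be thin. If the length of each new interval is at least the right endpoint of the preceding one, (3) holds with $K=2$. For example, let $A_n=B_n-\lfloor B_n^{3/4}\rfloor$ for $n\ge16$. Then (3) holds if $B_n$ is the largest number of the form $2^{4^j}$ not exceeding $n$, but fails if $B_n=n$.

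We call a rule *spread* if
$$\sup_n\,w_n\max_NP\{\nu_n=N\}<\infty .$$
Three rules are of particular interest.

The *uniform rule* draws $\nu$ uniformly from $W_n$, independently of the sample. It is spread.

The *rank rule* labels the $n!$ possible orderings of the sample by $0,\dots,n!-1$, and takes $\nu-A_n$ to be the observed label modulo $w_n$. It needs no outside randomization and does not depend on $x$. The label is uniformly distributed, so $P\{\nu=N\}\le2/w_n$ when $w_n\le n!$. Under (2) this rule is therefore spread.

The *median rule* takes the least $\nu\in W_n$ for which $\hat f_\nu(x)$ equals the $\lceil w_n/2\rceil$-th smallest of the numbers $\hat f_N(x)$, $N\in W_n$. It depends on $x$.

## 3. Lemmas

Let $D_\lambda(t)=\sin(\lambda t)/(\pi t)$ and $S_\lambda u=D_\lambda*u$ for $\lambda\ge0$. Clearly
$$|D_\lambda(t)-D_\mu(t)|\le\min(|\lambda-\mu|,1/|t|).\tag{5}$$
We write $\mathcal Fu(\lambda)=\int u(y)e^{-i\lambda y}dy$. The Hardy–Littlewood maximal function of $u$ is denoted by $u^*$; for integrable $u$ it is finite almost everywhere. Constants $C$ and $c(x)$ may change from line to line, and $c(x)$ may depend on $f$.

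The first lemma is a uniform version of the classical equiconvergence theorem.

**Lemma 1.** *For every $x$, the numbers*
$$\rho_N(x)=\sup_y|d_N(x,y)-D_{\lambda_N}(x-y)|$$
*are finite and tend to zero. For every density, $|f_N(x)-S_{\lambda_N}f(x)|\le\rho_N(x)$.*

**Proof.** We have $|h_k|\le1$, see Indritz (1961), which gives finiteness. Moreover,
$$|h_k(y)|\le C(k+1)^{-1/4}\quad\text{for }y^2\le k.\tag{6}$$
Indeed, by Hermite's equation the function $(2k+1-y^2)h_k^2+(h_k')^2$ has derivative $-2yh_k^2$, so it is largest at zero. Its value there is $O((k+1)^{1/2})$, by parity and the identities $h_{2j}^2(0)=\pi^{-1/2}4^{-j}\binom{2j}{j}$ and $h_k'(0)=\sqrt{2k}\,h_{k-1}(0)$.

Fix $R>2|x|$. Uniformly for $|y|\le R$,
$$d_N(x,y)=D_\mu(x-y)+O(1/\mu),\qquad2\mu=\sqrt{2N+1}+\sqrt{2N+3},$$
see Sansone (1959), or formula (11) of Greblicki and Pawlak (1985). Since $\mu-\lambda_N\to0$, (5) shows that the supremum over $|y|\le R$ tends to zero.

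For $|y|>R$ and $N\ge R^2$ we use the Christoffel–Darboux formula
$$d_N(x,y)=\left(\frac{N+1}2\right)^{1/2}\frac{h_{N+1}(x)h_N(y)-h_N(x)h_{N+1}(y)}{x-y}.$$
With (6) it gives $|d_N(x,y)|\le C/R$ if $|y|\le\sqrt N$, and $|d_N(x,y)|\le CN^{-1/4}$ if $|y|>\sqrt N$. Also $|D_{\lambda_N}(x-y)|\le1/R$. Hence $\limsup\rho_N(x)\le C/R$, and $R$ is arbitrary. The last assertion follows by integration against $f$. ∎

The next lemma controls the random error for all truncation points at once. Uniformity in the smoothing parameter is a familiar way to treat data-dependent choices, see Einmahl and Mason (2005) for kernel estimates.

**Lemma 2.** *Let $f^*(x)<\infty$. If $B+1\le n^2$, then*
$$E\max_{N\le B}(\hat f_N(x)-f_N(x))^2\le c(x)(B+1)^{1/2}/n.\tag{7}$$
*For all $n$, $N$ and $0<t\le1$,*
$$P\{|\hat f_N(x)-f_N(x)|>t\}\le2\exp\left(-\frac{nt^2}{c(x)(N+1)^{1/2}}\right).\tag{8}$$

**Proof.** The convolution of $f$ with a nonnegative even function that is nonincreasing on $(0,\infty)$ is at most $f^*$ times the integral of that function. By (5),
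$$E|D_\lambda(x-X)-D_\mu(x-X)|^q\le4f^*(x)|\lambda-\mu|^{q-1},\qquad q=2,4.\tag{9}$$
The mean $\bar\xi$ of $n$ independent copies of a variable $\xi$ satisfies
$$E(\bar\xi-E\xi)^4\le16n^{-3}E\xi^4+3n^{-2}(E\xi^2)^2.\tag{10}$$
Let $Z(\lambda)=n^{-1}\sum_iD_\lambda(x-X_i)-S_\lambda f(x)$ and $\Lambda=\lambda_{B+1}\le2n$. By (9) and (10),
$$E(Z(\lambda)-Z(\mu))^4\le c(x)(\lambda-\mu)^2/n^2,\qquad\lambda,\mu\in[0,\Lambda].$$

Divide $[0,\Lambda]$ into $2^k$ equal parts, and let $M_k$ be the largest absolute increment of $Z$ between consecutive division points. Then $EM_k^4\le c(x)2^{-k}\Lambda^2/n^2$. Since $Z$ is continuous and $Z(0)=0$, we have $\sup_{[0,\Lambda]}|Z|\le\sum_{k\ge0}M_k$. Minkowski's inequality gives $E\sup_{[0,\Lambda]}Z^2\le c(x)\Lambda/n$.

The remainder $Y_N=\hat f_N(x)-f_N(x)-Z(\lambda_N)$ is a centered mean of variables bounded by $\sup_N\rho_N(x)$. By (10),
$$E\max_{N\le B}Y_N^2\le\Big(\sum_{N\le B}EY_N^4\Big)^{1/2}\le c(x)(B+1)^{1/2}/n,$$
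and (7) follows.

By Lemma 1, (5) and (9), both $\sup_y|d_N(x,y)|$ and $Ed_N^2(x,X)$ are at most $c(x)(N+1)^{1/2}$. Bernstein's inequality now gives (8). ∎

In Lemmas 3, 5 and 6, $(I_n)$ may be any sequence of nondegenerate compact intervals in $[0,\infty)$.

**Lemma 3.** *Let $\max I_n\to\infty$ and let (3) hold. For every real $u\in L_1(\mathbb R)$,*
$$\frac1{|I_n|}\int_{I_n}(S_\lambda u(x)-u(x))^2d\lambda\to0\quad\text{for almost all }x.$$

**Proof.** Since $|I_n|\to\infty$, we may drop finitely many intervals and assume that all $|I_n|>1$. Then (3) holds for all $s>0$. Put
$$Tu(x)=\sup_n\left(\frac1{|I_n|}\int_{I_n}|S_\lambda u(x)|^2d\lambda\right)^{1/2}.$$
With constants depending only on $K$, we shall prove
$$|\{Tu>\alpha\}|\le C\|u\|_1/\alpha,\qquad\alpha>0.\tag{11}$$

This suffices. The lemma is true for $\varphi\in C_c^\infty$, because $S_\lambda\varphi\to\varphi$ boundedly and $|I_n|\to\infty$. Hence the upper limit in the lemma is at most $(T(u-\varphi)+|u-\varphi|)^2$. Letting $\|u-\varphi\|_1\to0$ and using (11), we see that it vanishes almost everywhere.

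*Decomposition.* Let $Q$ run over the maximal dyadic intervals on which the mean of $|u|$ exceeds $\alpha$, and put $u_Q=u1_Q$. These intervals are disjoint, $\|u_Q\|_1\le2\alpha|Q|$ and $\sum|Q|\le\|u\|_1/\alpha$. Off their union, $|u|\le\alpha$ almost everywhere. With $z_Q$ the center of $Q$, let
$$\chi_Q(y)=(1+|y-z_Q|/|Q|)^{-2},\qquad\Delta=\sum_Q\chi_Q.$$
Then $\int\Delta\le2\|u\|_1/\alpha$. For numbers $v_Q\ge0$ we have the standard inequality
$$\Big\|\sum v_Q\chi_Q\Big\|_2^2\le C\sum v_Q^2|Q|.\tag{12}$$
To see it, note that $\int\chi_Q|h|\le C\int_Qh^*$ for $h\in L_2$. The integral of $h\sum v_Q\chi_Q$ is thus at most $C\|\sum v_Q1_Q\|_2\|h^*\|_2$, and $\|h^*\|_2\le C\|h\|_2$.

For each $Q$ put $s=1/|Q|$ and cover $E_s$ by $K$ intervals of length $s$. Enlarge each of them by $s$ on both sides. Let $U$ be the union of the enlarged intervals and their reflections about zero, so that $|U|\le6Ks$. Fix a smooth even probability density $\psi$ supported in $[-1,1]$, and let $m_Q=1_U*s^{-1}\psi(\cdot/s)$. This function is even, takes values in $[0,1]$, and satisfies
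$$m_Q=1\text{ on }I_n\quad\text{whenever }|Q|\le1/|I_n|.\tag{13}$$
Moreover,
$$\|m_Q\|_1\le C/|Q|,\qquad\|m_Q'\|_\infty+\|m_Q''\|_1\le C|Q|.\tag{14}$$
Define $\phi_Q$ by $\mathcal F\phi_Q=m_Q$. By (14), $|\phi_Q(t)|\le C\min(1/|Q|,|Q|/t^2)$. Thus every integrable $v$ supported in $Q$ satisfies
$$|v*\phi_Q|\le C\|v\|_1|Q|^{-1}\chi_Q.\tag{15}$$

Write $u=g+b$, where $b=\sum_Q(u_Q-u_Q*\phi_Q)$. This series converges in $L_1$. By (15), $|g|\le\min(|u|,\alpha)+C\alpha\Delta$ almost everywhere, so (12) gives $\|g\|_2^2\le C\alpha\|u\|_1$. Carleson's theorem on the line, see Carleson (1966) and Lacey and Thiele (2000), states that
$$|\{\sup_\lambda|S_\lambda g|>\alpha\}|\le C\|g\|_2^2/\alpha^2.$$
Therefore
$$|\{Tg>\alpha\}|\le C\|u\|_1/\alpha.\tag{16}$$

*Short intervals.* Two integrations by parts and (14) give, uniformly in $\lambda\ge0$ and $t\ne0$,
$$(D_\lambda*\phi_Q)(t)=\frac1\pi\int_0^\lambda m_Q(\xi)\cos(\xi t)\,d\xi=m_Q(\lambda)D_\lambda(t)+O(|Q|/t^2).$$
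Let $\Omega$ be the union of the concentric triples $3Q$, and fix $x\notin\Omega$. For $y\in Q$ we have $|Q|^2/(x-y)^2\le C\chi_Q(x)$. Consequently
$$|S_\lambda b(x)-G(\lambda)|\le C\alpha\Delta(x),\qquad G(\lambda)=\sum_Q(1-m_Q(\lambda))S_\lambda u_Q(x).\tag{17}$$
Fix $n$ and put $\ell=|I_n|$. By (13), intervals with $|Q|\le1/\ell$ contribute nothing to $G$ on $I_n$. Let $\sum'$ denote summation over the finitely many $Q$ with $|Q|>1/\ell$.

*Long intervals.* Put $F_Q(y)=u_Q(y)/(\pi(x-y))$. Then $\|F_Q\|_1^2\le C\alpha^2\chi_Q(x)$ and $S_\lambda u_Q(x)=\operatorname{Im}(e^{i\lambda x}\mathcal FF_Q(\lambda))$. Since $m_Q$ is real, on $I_n$ we get
$$|G|\le\Big|\mathcal F\sum{}'F_Q\Big|+\Big|\mathcal F\sum{}'F_Q*\phi_Q\Big|.$$
For the second term, Plancherel's theorem, (15) and (12) yield
$$\int\Big|\mathcal F\sum{}'F_Q*\phi_Q\Big|^2\le C\sum{}'\|F_Q\|_1^2/|Q|\le C\ell\sum{}'\|F_Q\|_1^2.$$

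For the first term we use the device of Gallagher (1970). Let $\xi$ be the center of $I_n$ and $\tau(t)=\ell e^{i\xi t}1_{[0,1/\ell]}(t)$. Then $|\mathcal F\tau|\ge1/2$ on $I_n$ and $\|\tau\|_2^2=\ell$. An interval of length $1/\ell$ meets at most two of the long intervals $Q$, so at each point at most two of the functions $F_Q*\tau$ are nonzero. Hence
$$\int_{I_n}\Big|\mathcal F\sum{}'F_Q\Big|^2\le C\Big\|\sum{}'F_Q*\tau\Big\|_2^2\le C\sum{}'\|F_Q*\tau\|_2^2\le C\ell\sum{}'\|F_Q\|_1^2.$$

Thus $\ell^{-1}\int_{I_n}G^2\le C\alpha^2\Delta(x)$ for every $n$. By (17), $Tb\le C\alpha$ outside $\Omega\cup\{\Delta>1\}$, a set of measure at most $5\|u\|_1/\alpha$. Combining this with (16) and rescaling $\alpha$, we obtain (11). ∎

**Lemma 4.** *If (1) and (3) hold, then for every density*
$$\beta_n(x)=\frac1{w_n}\sum_{N\in W_n}(f_N(x)-f(x))^2\to0\quad\text{for almost all }x.$$

**Proof.** The intervals $\Gamma_N=[\lambda_N,\lambda_{N+1}]$, $N\in W_n$, partition $I_n$ up to endpoints, and
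$$|I_n|\le2w_n/\lambda_{B_n+1}\le2w_n|\Gamma_N|.$$
For $\lambda\in\Gamma_N$, Lemma 1 and (5) give $|f_N(x)-S_\lambda f(x)|\le\varepsilon_N$, where $\varepsilon_N=\rho_N(x)+|\Gamma_N|\to0$. Therefore
$$\beta_n(x)\le\frac2{w_n}\sum_{N\in W_n}\varepsilon_N^2+\frac4{|I_n|}\int_{I_n}(S_\lambda f(x)-f(x))^2d\lambda.$$
By (1), the proportion of $W_n$ lying below any fixed number tends to zero, so the first term tends to zero. Lemma 3 applies to the second. ∎

For a $2\pi$-periodic function $F$, let $S^\circ_\lambda F$ be the sum of the terms of its Fourier series with frequencies $|k|\le\lambda$. We shall use Kolmogorov's inequality, see Zygmund (1959): with an absolute constant $C$,
$$|\{x\in[0,2\pi]:|S^\circ_\lambda F(x)|>t\}|\le\frac Ct\int_0^{2\pi}|F|.\tag{18}$$

**Lemma 5.** *Suppose that (3) fails, and let $L\ge1$. There are a trigonometric polynomial $P\ge0$ and a finite set $\mathcal N$ of indices with the following properties.*

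*(a) The constant term of $P$ is 1, and $P$ has no other frequency in $[-L,L]$.*

*(b) $I_n\subset(L,\infty)$ for $n\in\mathcal N$.*

*(c) For each $x\in[0,2\pi]$ outside a set of measure at most $1/L$, some $n\in\mathcal N$ satisfies $|S^\circ_\lambda P(x)|\ge L$ for all $\lambda\in I_n$.*

**Proof.** Let $M$ be a large integer, depending only on $L$ and specified at the end, and let $J=4M$.

*Frequencies.* For a given $s$, select intervals $I_n$ of length at most $s$ one after another, keeping their left endpoints at least $s$ apart. If the selection ends after $k$ steps, $3k$ intervals of length $s$ cover $E_s$. Since (3) fails, for some $s\ge1$ we can select more than $5^J(16J^2L+2)$ intervals. Put
$$q=\lceil3Ls\rceil\le4Ls,\qquad r=J^2q.$$

Among the selected intervals we can find $I_{n_1},\dots,I_{n_J}$ whose left endpoints have integer parts $c_1,\dots,c_J$ satisfying
$$\Big|\sum_jk_jc_j\Big|\ge2r\quad\text{for all nonzero }(k_j)\in\{0,\pm1,\pm2\}^J.\tag{19}$$
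Indeed, once $c_1,\dots,c_{j-1}$ are chosen, the forbidden left endpoints lie in at most $5^J$ intervals of length $4r+1$. Each of these contains at most $16J^2L+2$ selected endpoints, so an admissible one remains.

Let $\mathcal N=\{n_1,\dots,n_J\}$. We have $c_j\ge2r>L$, which gives (b), and $I_{n_j}\subset[c_j,c_j+q)$.

*The polynomial.* Let
$$\varphi(y)=\frac12\sum_{k=1}^M\frac{\sin ky}k,\qquad y_j=qx-\frac{2\pi j}J,\qquad P(x)=\prod_{j=1}^J\big(1+\varphi(y_j)\sin c_jx\big).$$
The classical bound $|\varphi|\le1$ shows that $P\ge0$.

On expanding the product we get one block for each $\epsilon\in\{0,\pm1\}^J$. This block is $\exp(ix\sum\epsilon_jc_j)$ times a trigonometric polynomial of degree at most $JMq$. Its frequencies lie in the open interval with center $\sum\epsilon_jc_j$ and radius $r$. They remain there after multiplication by a polynomial of degree at most $Mq$, since $(J+1)Mq<r$. By (19) these open intervals are disjoint. The block with $\epsilon=0$ is the constant 1, which proves (a).

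The two blocks centered at $\pm c_j$ add up to the Fejér polynomial
$$\varphi(y_j)\sin c_jx=\frac14\sum_{k=1}^M\frac{\cos(c_jx-ky_j)-\cos(c_jx+ky_j)}k.$$
Put $V_j=S^\circ_{c_j-r}P$. For every $\lambda\in I_{n_j}$ it follows that
$$S^\circ_\lambda P(x)=V_j(x)+\frac14\sum_{k=1}^M\frac{\cos(c_jx-ky_j)}k.$$
The sets $G_j=\{x\in[0,2\pi]:\operatorname{dist}(y_j,2\pi\mathbb Z)\le\pi/J\}$ cover $[0,2\pi]$, and each has measure $2\pi/J$. On $G_j$ we have $\cos ky_j\ge1/2$ for $k\le M$. Hence
$$|S^\circ_\lambda P(x)|\ge\tfrac18|\cos c_jx|\log M-1-|V_j(x)|,\qquad x\in G_j,\ \lambda\in I_{n_j}.\tag{20}$$

*Exceptional sets.* Put $t=(\log M)^{1/3}$. The polynomial $\omega_j=M^{-1}|\sum_{k=1}^Me^{iky_j}|^2$ is nonnegative, has constant term 1 and degree less than $Mq$, and is at least $M/4$ on $G_j$. The cutoff at $\pm(c_j-r)$ splits none of the open intervals described above. Therefore
$$S^\circ_{c_j-r}(\omega_jP)=\omega_jV_j,\qquad\int_0^{2\pi}\omega_jP=2\pi.$$
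By (18), $|\{x\in G_j:|V_j(x)|>t\}|\le C/(Mt)$.

On the circle, $G_j$ consists of arcs of length $2\pi/(Jq)$, which exceeds the period of $\cos c_jx$. Thus $|\{x\in G_j:|\cos c_jx|<1/t\}|\le C|G_j|/t$.

The union of all these exceptional sets has measure at most $C/t$, with $C$ absolute. Outside it, the right side of (20) is at least $t^2/8-1-t$. Taking $M$ so large that $C/t\le1/L$ and $t^2/8-1-t\ge L$, we get (c). ∎

**Lemma 6.** *If (3) fails, there is a density $f$ such that*
$$\limsup_{n\to\infty}\,\min_{\lambda\in I_n}|S_\lambda f(x)|=\infty\quad\text{for almost all }x\in\mathbb R.$$

**Proof.** Apply Lemma 5 successively with numbers $L_i\ge4^i$, obtaining $P_i$ and $\mathcal N_i$, $i\ge1$. Take $L_i$ larger than the degrees of all earlier polynomials and than the right endpoints of all intervals used earlier. The sets $\mathcal N_i$ are then disjoint.

The periodic function $F=\sum2^{-i}P_i$ is nonnegative and has mean 1. For $n\in\mathcal N_i$ and $\lambda\in I_n$, properties (a) and (b) give
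$$S^\circ_\lambda F=\sum_{k<i}2^{-k}P_k+2^{-i}S^\circ_\lambda P_i+2^{-i}.$$
By (c) and the Borel–Cantelli lemma, for almost every $x$ and all large $i$ there is $n\in\mathcal N_i$ with
$$\min_{\lambda\in I_n}|S^\circ_\lambda F(x)|\ge2^i-F(x)-1.$$

Choose $v_k>0$ with $2\pi\sum_{k\in\mathbb Z}v_k=1$, and put $f=v_kF$ on $[2\pi k,2\pi(k+1))$. This is a density. The kernels of $S_\lambda$ and $S^\circ_\lambda$ differ on $[-\pi,\pi]$ by a function bounded uniformly in $\lambda$. Each is also uniformly bounded outside any neighborhood of zero, on the line and on the circle respectively. Hence $S_\lambda f(x)-v_kS^\circ_\lambda F(x)$ is bounded in $\lambda$ for each $x\in(2\pi k,2\pi(k+1))$, and the lemma follows. ∎

## 4. Consistency

We can now state the main result.

**Theorem 1.** *Let (1) and (2) hold.*

*(a) If (3) holds, then for every density $f$ and almost all $x\in\mathbb R$,*
$$E(\hat f_\nu(x)-f(x))^2\to0\tag{21}$$
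*for every spread rule and for the median rule.*

*(b) If (3) fails, there is a density such that, for almost every $x\in\mathbb R$, $\min_{N\in W_n}|\hat f_N(x)|\to\infty$ in probability along a subsequence depending on $x$. At these points no rule is weakly consistent.*

**Proof.** Let $Z_n=\max_{N\le B_n}|\hat f_N(x)-f_N(x)|$. By (2) and Lemma 2, $EZ_n^2\to0$ for almost all $x$. Every rule satisfies
$$E(\hat f_\nu(x)-f(x))^2\le2EZ_n^2+2E(f_\nu(x)-f(x))^2.\tag{22}$$
For a spread rule the last term is $O(\beta_n(x))$. For the median rule, at least half of the numbers $\hat f_N(x)$, $N\in W_n$, are at least as far from $f(x)$ as the median is. Thus
$$(\hat f_\nu(x)-f(x))^2\le\frac2{w_n}\sum_{N\in W_n}(\hat f_N(x)-f(x))^2\le4Z_n^2+4\beta_n(x).$$
In both cases Lemma 4 gives (a).

For the density of Lemma 6, Lemma 1 yields
$$\min_{N\in W_n}|\hat f_N(x)|\ge\min_{\lambda\in I_n}|S_\lambda f(x)|-\sup_N\rho_N(x)-Z_n,$$
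which proves (b). ∎

Let $N(n)$ be any sequence admitted in Theorem 1 of Greblicki and Pawlak (1985), and fix $\theta<1$. Theorem 1 shows that letting the rank rule choose the truncation point between $\lfloor\theta N(n)\rfloor$ and $N(n)$ removes their assumption $f\in L_p$. Nothing is lost when that assumption does hold. Then $f_N\to f$ almost everywhere, and (22) gives (21) for every rule, provided only that $A_n\to\infty$ and (2) holds. The case $A_n=B_n$ is their theorem.

For the uniform rule the growth conditions are necessary too.

**Corollary 1.** *For arbitrary windows and the uniform rule, the following statements are equivalent:*

*(i) for every density, $\hat f_\nu(x)\to f(x)$ in probability at almost all $x$;*

*(ii) for every density, (21) holds at almost all $x$;*

*(iii) conditions (1), (2) and (3) hold.*

*In particular, no deterministic sequence of truncation points has property (i).*

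**Proof.** Theorem 1 shows that (iii) implies (ii), and (ii) implies (i). Assume (i). By Theorem 1(b) it is enough to derive (1) and (2). Let $f$ be uniform on $[-1,1]$ and let $|x|<1/2$.

Suppose that $B_n\le B$ along a subsequence. By the law of large numbers, $\max_{N\le B}|\hat f_N(x)-f_N(x)|\to0$ in probability. Each $f_N$ is analytic and vanishes at infinity, so it equals $1/2$ at only finitely many points of $[-1,1]$. This contradicts (i) and proves (1).

Suppose next that $B_n^{1/2}\ge\delta n$ along a subsequence, where $0<\delta\le1$. At least half of the $N\in W_n$ satisfy $N\ge B_n/2$, and hence $\lambda_N\ge\delta n$. For such $N$, let $\xi=D_{\lambda_N}(x-X)/n$, let $\xi'$ be an independent copy of $\xi$, and put $a=\pi/(\delta n)$.

The interval $[a,2a]$ contains a period of $|\sin\lambda_Nt|$, so this function is at least $1/2$ on a third of the interval or more. For large $n$ it follows that
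$$P\{\delta/(4\pi^2)\le|\xi|\le\delta/\pi^2\}\ge a/6,\qquad P\{|\xi'|\le\delta/(8\pi^2)\}\ge3/4.$$
Therefore
$$|Ee^{i\xi}|^2=E\cos(\xi-\xi')\le1-2\eta/n,$$
with $\eta>0$ depending only on $\delta$. By independence and Lemma 1, $|E\exp(i\hat f_N(x))|\le e^{-\eta}+\rho_N(x)$. Along the subsequence we get
$$\limsup|E\exp(i\hat f_\nu(x))|\le(1+e^{-\eta})/2<1.$$
This excludes convergence in probability to a constant and proves (2). ∎

A deterministic choice of polynomial order is still consistent on average over the sample sizes.

**Corollary 2.** *Let $N(n)=\lfloor cn^a\rfloor$, where $c>0$ and $0<a<2$, and let $\hat f_{N(n)}$ be computed from $n$ observations. For every density,*
$$\frac1m\sum_{n=1}^mE(\hat f_{N(n)}(x)-f(x))^2\to0\quad\text{for almost all }x.$$

**Proof.** The variances tend to zero by Lemma 2. Put $l(n)=(2cn^a)^{1/2}$. Both $l(n+1)-l(n)$ and $l(n)-\lambda_{N(n)}$ tend to zero, and for $m\le n<2m$,
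$$l(2m)-l(m)\le Cm\,(l(n+1)-l(n)).$$
The intervals $[l(m),l(2m)]$ satisfy (3), since their endpoints have a fixed ratio. The proof of Lemma 4, with $[l(n),l(n+1)]$ in place of $\Gamma_N$, therefore gives
$$\frac1m\sum_{m\le n<2m}(f_{N(n)}(x)-f(x))^2\to0$$
almost everywhere. Summing over dyadic blocks completes the proof. ∎

We turn to stronger modes of convergence.

**Theorem 2.** *Let (1) and (4) hold, and let $\nu$ be the median rule. Then $\hat f_\nu(x)\to f(x)$ completely, at almost all $x$ and for every density, if and only if (3) holds.*

**Proof.** Since (4) implies (2), necessity follows from Theorem 1(b).

Assume (3), fix $0<t\le1$, and take $x$ with $f^*(x)<\infty$ and $\beta_n(x)\to0$. For large $n$, fewer than $w_n/4$ of the $N\in W_n$ satisfy $|f_N(x)-f(x)|>t$. If the median is farther than $2t$ from $f(x)$, at least $w_n/4$ of the $N\in W_n$ must then satisfy $|\hat f_N(x)-f_N(x)|>t$. Markov's inequality for the number of such $N$, together with (8), gives
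$$P\{|\hat f_\nu(x)-f(x)|>2t\}\le8\exp\left(-\frac{nt^2}{c(x)(B_n+1)^{1/2}}\right).$$
These probabilities are summable by (4). ∎

The median rule depends on $x$. If no lower bound on the truncation point is prescribed, almost sure convergence can be obtained with the same truncation point at all $x$. Let $\gamma$ be the standard normal distribution and
$$\hat\delta_N=\int\min\Big(1,\Big|\sum_{k=0}^N\frac k{N+1}\hat a_kh_k\Big|\Big)d\gamma.$$
Start with $\nu_0=0$ and a counter $j=1$. After the $n$-th observation, look for $N$ such that
$$j\le N\le n^{1/4},\qquad\hat\delta_N+n^{-1/8}\le2^{-j}.$$
If there is one, let $\nu_n$ be the least such $N$ and increase $j$ by one. Otherwise let $\nu_n=\nu_{n-1}$.

**Theorem 3.** *For this rule and every density, with probability one, $\hat f_{\nu_n}(x)\to f(x)$ for almost all $x$.*

**Proof.** Let $\bar f_N=(N+1)^{-1}\sum_{k\le N}f_k$ and $\delta_N=\int\min(1,|f_N-\bar f_N|)d\gamma$. Thus $\delta_N$ is $\hat\delta_N$ with $a_k$ in place of $\hat a_k$.

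Lemma 4 for the windows $\{0,\dots,n\}$ shows that $\bar f_N\to f$ almost everywhere. By dominated convergence it also shows that the Cesàro means of $\int\min(1,|f_N-f|)d\gamma$ tend to zero. Hence $\liminf\delta_N=0$.

Let $e_n=\sum_{k\le n^{1/4}}|\hat a_k-a_k|$. Since $|h_k|\le1$, Hoeffding's inequality gives
$$P\{e_n>n^{-1/8}\}\le4n^{1/4}\exp(-n^{1/4}/8).$$
So, with probability one, $e_n\le n^{-1/8}$ for all large $n$. Fix such a sample. For $N\le n^{1/4}$, both $|\hat\delta_N-\delta_N|$ and $\sup_x|\hat f_N(x)-f_N(x)|$ are at most $e_n$.

For each $j$, some $N\ge j$ has $\delta_N<2^{-j-1}$, so the counter cannot remain at $j$ forever. The value $N_j$ adopted when the counter equals $j$ satisfies $N_j\ge j$ and, for large $j$, $\delta_{N_j}\le2^{-j}$. Hence $\sum\delta_{N_j}<\infty$, and $f_{N_j}-\bar f_{N_j}\to0$ almost everywhere. Since $\bar f_{N_j}\to f$ almost everywhere and $e_n\to0$, the theorem follows. ∎

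## 5. Rates of convergence

Greblicki and Pawlak (1985) obtained the mean square rate $O(n^{-(2m-1)/(2m)})$ when $f$ and $(x-d/dx)^mf$ belong to $L_2$. By an inequality of Walter (1977), their assumption implies
$$\sum_k(k+1)^ma_k^2<\infty.\tag{23}$$
Selecting the truncation point from a window of the right order preserves this rate.

**Theorem 4.** *Let $f\in L_2$ satisfy (23) with $m\ge1$, and let $A_n$ and $B_n$ both be of exact order $n^{1/m}$. Then, for almost all $x$ and every rule,*
$$E(\hat f_\nu(x)-f(x))^2=O(n^{-(2m-1)/(2m)}).$$

For example, take $A_n=\lfloor n^{1/m}\rfloor$ and $B_n=2A_n$. The uniform, rank and median rules then attain this rate under (23), and by Theorem 1 they remain mean square consistent almost everywhere for every other density. By Corollary 1, no deterministic truncation has the latter property.

**Proof of Theorem 4.** By (6), $|h_k(x)|\le c(x)(k+1)^{-1/4}$ for all $k$. The Cauchy–Schwarz inequality and (23) give
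$$\Big(\sum_{k>N}|a_kh_k(x)|\Big)^2\le c(x)\sum_{k>N}(k+1)^{-m-1/2}=O(N^{-m+1/2}).$$
The Hermite series thus converges at every point. Its sum is $f(x)$ almost everywhere, because it converges to $f$ in $L_2$. By (7) and (22), the mean square error is $O(B_n^{1/2}/n+A_n^{-m+1/2})$, which is the asserted order. ∎
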